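# THE OPTIMAL TAIL EXPONENT FOR ESTIMATION WITH "MIXED CASE" INTERVAL CENSORED DATA

Claude

*Autonomous unpublished manuscript*

*Abstract:* We find the best possible tail exponent, including its constant, for estimating a distribution function $F_0$ at a point $t_0$ from mixed case interval censored data. The observation times are assumed to have bounded intensities, regular at $t_0$, and to cover a compact interval on which $0<F_0<1$ and the density $f_0$ is positive and continuous. When the times are separated, no consistent estimator makes the probability of an error of size $\epsilon$ smaller than $\exp\{-(1+o(1))\,n\,a(t_0)\epsilon^3/(6f_0(t_0))\}$, as $n\to\infty$ and then $\epsilon\to0$. Here $a$ is the function in the minimax bound of Song (2004). When consecutive times have positive intensity at $(t_0,t_0)$, an explicit multiple of $\log(1/\epsilon)$ replaces $a(t_0)$. The nonparametric maximum likelihood estimator (NPMLE) attains both exponents, also along every sequence $\epsilon_n\to0$ with $n^{1/3}\epsilon_n/\log n\to\infty$. In the same range, the Poisson likelihood estimator of Wellner and Zhang has tail efficiency one in the second case. In the separated case its possible efficiencies form exactly the interval $[4(1-F_0(t_0))/(2-F_0(t_0))^2,\,1]$.

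*Key words and phrases:* Bahadur efficiency, interval censored data, lower bound, maximum likelihood, moderate deviations, panel count data.

## 1. Introduction and Statement of the Problem

In the mixed case interval censoring model, a subject with failure time $Y>0$ is examined at times $T_1<\cdots<T_K$. The number $K\ge1$ and the times are random, and they are independent of $Y$. Put $T_0=0$ and $T_{K+1}=\infty$. We observe the times and the interval $I=(L,R]=(T_{j-1},T_j]$ that contains $Y$. The problem is to estimate $F_0(t_0)=P(Y\le t_0)$ from $n$ independent subjects. Consistency of the NPMLE $\hat F_n$ was proved by Schick and Yu (2000) and Van der Vaart and Wellner (2000).

Song (2004) approached the efficiency of $\hat F_n$ in two ways. For separated observation times, that paper bounds the local minimax risk below by a multiple of $\{f_0(t_0)/(n\,a(t_0))\}^{1/3}$, with $a$ given by (3.1) below. No estimator is shown to attain the constant. The paper also compares $\hat F_n$ with the estimator $\hat\Lambda_n$ of Wellner and Zhang (2000), which treats $1_{[Y\le t]}$ as a Poisson process. The one-step "toy" versions of the two estimators are stated there to be equally efficient, while the simulations favor $\hat F_n$.

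For $K=2$ and separated times, Groeneboom (1996) proved that $n^{1/3}(\hat F_n(t_0)-F_0(t_0))$ converges in law to $\{4f_0(t_0)/a(t_0)\}^{1/3}Z$, where $Z$ has Chernoff's distribution. Without separation the minimax rate is $(n\log n)^{-1/3}$; see Birgé (1999) and Groeneboom and Ketelaars (2011). A Chernoff limit at this rate is conjectured in Groeneboom and Wellner (1992). We neither prove nor use that conjecture. The closest work on tail probabilities is Gao, Xiong and Zhao (2018), who obtained moderate deviations for $K=1$ and for Grenander-type estimators, where explicit convex minorant formulas are available. We know of no earlier pointwise result for $K\ge2$ in which a lower bound over estimators and an upper bound have the same constant.

We obtain such a result by measuring efficiency through tail probabilities, following Bahadur (1960). This is compatible with Song's measure, the $3/2$ power of a variance ratio. Indeed $\log P(Z>y)\sim-2y^3/3$ (Groeneboom (1989)), so for two multiples of $Z$ the two measures coincide.

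Section 2 gives a characterization shared by $\hat F_n$ and $\hat\Lambda_n$. Section 3 states the lower bound and its attainment by $\hat F_n$. Section 4 gives the exact efficiency of $\hat\Lambda_n$. The proofs are in Section 5.

## 2. Characterization of the Estimators

Suppose that the observation times lie in an interval $J$, and let $U=T_K$. For a function $H$, write $H(I)=H(R)-H(L)$. We treat both estimators at once:

- for $\hat F_n$, set $z=0$ and $D=1$;
- for $\hat\Lambda_n$, set $z=1$ and $D=1_{[Y\le U]}$.

Call $H$ *admissible* if it is nonnegative and nondecreasing on $J$ and, when $z=0$, at most one. We set $H(0)=0$ and, when $z=0$, $H(\infty)=1$. Each estimator maximizes
$$\mathbb P_n\{D\log H(I)-zH(U)\}$$
over admissible $H$, where $\mathbb P_n$ is the empirical measure. Terms multiplied by $D$ are zero when $D=0$. Our results hold for every measurable choice of maximizer.

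A *test function* is a bounded measurable function $\phi$ on $J$, extended by zero. Define the score
$$S_H\phi=D\,\frac{\phi(I)}{H(I)}-z\phi(U).$$
If $Y$ has distribution function $F$, with $F(T_j)>F(T_{j-1})$ for all $j$, then summing over the intervals gives
$$E_F(S_F\phi\mid K,T_1,\ldots,T_K)=0. \tag{2.1}$$
If $H$ is a maximizer and $H-s\phi$ is admissible for all small $s>0$, then differentiating at $s=0$ gives
$$\mathbb P_nS_H\phi\ge0. \tag{2.2}$$
This is the only property of the maximizers that we need. The function $\phi$ may depend on the data.

## 3. Tail Behavior of the NPMLE: Results

Conditions C1 and C2 are assumed throughout.

**C1.** The observation times lie in $J=[\alpha,\beta]$, where $\alpha<t_0<\beta$, $F_0(\alpha)>0$ and $F_0(\beta)<1$. On $J$, $F_0$ has a positive continuous derivative $f_0$.

**C2.** $T_1$ and $U$ have bounded densities $p$ and $q$. The measure $E\sum_{j=2}^K\delta_{(T_{j-1},T_j)}$ has a bounded density $w(s,t)$, taken to be zero for $s\ge t$. The function $m(t)=p(t)+\int w(s,t)\,ds$ is bounded away from zero on $J$.

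The number $K$ need not be bounded. In this notation Song's function is
$$a(t)=\frac{p(t)}{F_0(t)}+\int\frac{w(s,t)+w(t,s)}{|F_0(t)-F_0(s)|}\,ds+\frac{q(t)}{1-F_0(t)}. \tag{3.1}$$
The theorems also require one of the following two conditions.

**S.** (Separated case.) For some $\delta>0$, $w(s,t)=0$ whenever $t-s<\delta$. The functions $a$ and $q$ are continuous at $t_0$.

**N.** (Non-separated case.) $w(s,t)\to w_0>0$ as $s<t$ both tend to $t_0$.

Define
$$\kappa(\epsilon)=\frac{a(t_0)\,\epsilon^3}{6f_0(t_0)}\quad\text{under S},\qquad \kappa(\epsilon)=\frac{w_0\,\epsilon^3\log(1/\epsilon)}{3f_0(t_0)^2}\quad\text{under N}.$$
Our upper bounds concern sequences satisfying
$$\epsilon_n\to0,\qquad n^{1/3}\epsilon_n/\log n\to\infty. \tag{3.2}$$

### 3.1. Consistency

The law of the observation times is held fixed. Let $P_F$ be the law of one observation when $Y\sim F$, and put $P=P_{F_0}$. Let $\mathcal F_M$ be the set of distribution functions with $1/M\le dF/dF_0\le M$. Call estimators $\tilde F_n$ of $F(t_0)$ *$\epsilon_n$-consistent* if
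$$\sup_{F\in\mathcal F_M}P_F^n\big(|\tilde F_n-F(t_0)|>r\epsilon_n\big)\to0\qquad\text{for all }M\ge1,\ r>0.$$
Some such requirement is needed to exclude the constant estimator $F_0(t_0)$. Ermakov (2025) uses a similar one in parametric models.

The following lemma controls the set on which an estimator is inaccurate. It allows sampling laws outside the model, which we need for Section 4. Lebesgue measure is denoted by $|\cdot|$.

**Lemma 3.1.** *Assume C1 and C2, let $H$ be $\hat F_n$ or $\hat\Lambda_n$, and fix $M\ge1$. There are constants $c_1,C_1>0$, depending only on $M$, $F_0$ and the law of the observation times, with the following property. Let $F\in\mathcal F_M$, and let $Q$ be a law with $1/M\le dQ/dP\le M$. Suppose that $0<\lambda\le c_1$, that $n\lambda^3\ge C_1l^3$ where $l=\log(1/\lambda)$, and that*
$$|QS_F\phi|\le c_1\lambda\int|\phi|\qquad\text{for all test functions }\phi. \tag{3.3}$$
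*Then for each $x\ge l$, with $Q^n$-probability at least $1-2e^{-x}$,*
$$\big|\{t\in J:|H(t)-F(t)|\ge2\lambda\}\big|\le C_1\Big(\frac{xl}{n\lambda^2}+\lambda^4\Big). \tag{3.4}$$

Under (3.2), take $\lambda=r\epsilon_n/3$ and $x=l$. The right side of (3.4) is then $o(\lambda)$. If $|H(t_0)-F(t_0)|>3\lambda$, monotonicity makes the left side at least a constant multiple of $\lambda$. Hence
$$Q^n\big(|H(t_0)-F(t_0)|>r\epsilon_n\big)\to0, \tag{3.5}$$
uniformly over the pairs $(F,Q)$ allowed in the lemma. By (2.1) we may take $Q=P_F$. Thus both estimators are $\epsilon_n$-consistent under (3.2).

### 3.2. A lower bound with the exact constant

The estimators in the next theorem may be smoothed and may use the law of the observation times.

**Theorem 3.1.** *Assume C1, C2, and S or N. Let $\sigma\in\{-1,1\}$.*

(i) *If $\epsilon_n\to0$, $n\kappa(\epsilon_n)\to\infty$ and $\tilde F_n$ is $\epsilon_n$-consistent, then*
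$$\liminf_{n\to\infty}\frac{\log P^n\{\sigma(\tilde F_n-F_0(t_0))\ge\epsilon_n\}}{n\kappa(\epsilon_n)}\ge-1.$$

(ii) *If $\tilde F_n$ is consistent at each $F\in\bigcup_M\mathcal F_M$, then*
$$\liminf_{\epsilon\downarrow0}\,\liminf_{n\to\infty}\frac{\log P^n\{\sigma(\tilde F_n-F_0(t_0))\ge\epsilon\}}{n\kappa(\epsilon)}\ge-1.$$

The least favorable perturbation is almost flat on one side of $t_0$ and very steep on the other. It is essentially one half of the perturbation used by Groeneboom and Ketelaars (2011). At equal height, the symmetric perturbation (3.2) of Song (2004) has asymptotically more than twice the Kullback–Leibler divergence.

### 3.3. Attainment by the NPMLE

**Theorem 3.2.** *Assume C1, C2, and S or N. If (3.2) holds, then $\hat F_n(t_0)$ is $\epsilon_n$-consistent and, for $\sigma\in\{-1,1\}$,*
$$\lim_{n\to\infty}\frac{\log P^n\{\sigma(\hat F_n(t_0)-F_0(t_0))\ge\epsilon_n\}}{n\kappa(\epsilon_n)}=-1.$$
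*With a fixed $\epsilon$ in place of $\epsilon_n$, the upper and lower limits of this ratio as $n\to\infty$ both tend to $-1$ as $\epsilon\downarrow0$.*

So the constants in $\kappa$ cannot be improved, and the NPMLE is locally Bahadur efficient. It needs no knowledge of whether S or N holds. Theorem 3.1(i) also covers a logarithmic range of smaller $\epsilon_n$, in which we do not prove attainment.

## 4. Efficiency of the Poisson Likelihood Estimator

Under S, put
$$A=a(t_0)-\frac{q(t_0)}{1-F_0(t_0)},\qquad \omega=\frac{q(t_0)}{A}.$$

**Theorem 4.1.** *Assume C1, C2, (3.2), and S or N. For $\sigma\in\{-1,1\}$,*
$$\lim_{n\to\infty}\frac{\log P^n\{\sigma(\hat\Lambda_n(t_0)-F_0(t_0))\ge\epsilon_n\}}{n\kappa(\epsilon_n)}=-\mathrm{eff}.$$
*Under N, $\mathrm{eff}=1$. Under S, we have $0\le\omega\le F_0(t_0)$ and*
$$\mathrm{eff}=\Big\{1+\frac{\omega\,(F_0(t_0)-\omega)}{1-F_0(t_0)}\Big\}^{-1}\in\Big[\frac{4(1-F_0(t_0))}{(2-F_0(t_0))^2},\,1\Big]. \tag{4.1}$$
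*For given $F_0$, $J$ and $t_0$, every value in this interval occurs for some observation scheme with $K\le2$ that satisfies C2 and S.*

Under separation the two estimators are therefore equally efficient only when $\omega=0$ or $\omega=F_0(t_0)$. The second case includes current status data. The worst efficiency is $8/9$ at the median and about $0.33$ at the ninth decile, and it tends to zero as $F_0(t_0)\to1$. The simulation in Song (2004) has unbounded observation times, so it falls outside C1.

## 5. Tail Behavior of the Estimators: Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line.

The time change $t\mapsto F_0(t)$ divides $p$, $q$ and $a$ by $f_0$, and divides $w_0$ by $f_0(t_0)^2$. It preserves our conditions, $\kappa$ and $\omega$. We may therefore assume that $F_0(t)=t$ and $0<\alpha<\beta<1$, with the endpoint $\infty$ replaced by $1$.

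On $J\times J$, the pair $(L,R)$ has density $(t-s)w(s,t)$. On $J$, the density of $R$ is
$$tp(t)+\int(t-s)w(s,t)\,ds\ge r\{m(t)-r\sup w\}\qquad(0<r\le\alpha).$$
Hence
$$\begin{gathered}(L,R)\text{ has density at most }C(t-s)\text{ on }J\times J,\\ L,R,U\text{ have densities at most }C\text{ on }J,\qquad R\text{ has density at least }c\text{ on }J.\end{gathered} \tag{5.1}$$

**Proof of Lemma 3.1.** We test (2.2) with a monotone function of the difference between $H$ and a barrier. This device comes from weak maximum principles for elliptic equations; see Gilbarg and Trudinger (1983, Chapter 8).

Make the further time change $t\mapsto F(t)$, which is bi-Lipschitz on $J$. Then $F(t)=t$, and (5.1) holds under $Q$ with constants depending on $M$. Condition (3.3) holds with $Cc_1$ in place of $c_1$. Take $c_1\le1/2$ and fix $\sigma\in\{-1,1\}$.

*Step 1: the test function.* Define
$$\rho(t)=\tfrac12t(1+z-t),\qquad G(t)=t+\sigma\lambda\rho(t),\qquad\Delta=\frac{\lambda}{5l},$$
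$$\chi(y)=\max\{\lambda^5,\min(1,e^{(y-\lambda)/\Delta})\}.$$
The function $G$ is admissible, and its slope lies in $[1/2,3/2]$. Both $\chi$ and $\log\chi$ are nondecreasing and $1/\Delta$-Lipschitz, and $\chi(0)=\lambda^5$.

On $J$ put $\psi=\chi(\sigma(H-G))$ and $\phi=\psi-\lambda^5$. For $0<s\le\Delta$, the map
$$(u,v)\mapsto u-s\sigma\{\chi(\sigma(u-v))-\lambda^5\}$$
is nondecreasing in each argument and sends $(u,u)$ to $u$. Thus $H-s\sigma\phi$ is admissible, and (2.2) gives $\sigma\mathbb P_nS_H\phi\ge0$.

The identity $\phi=\chi(\sigma(H-G))-\lambda^5$ also holds at $0$ and, when $z=0$, at $1$. So when $D=1$, the numbers $\sigma\phi(I)$ and $H(I)-G(I)$ cannot have opposite signs. It follows that
$$\sigma\phi(I)/H(I)\le\sigma\phi(I)/G(I).$$
For $|I|\le\Delta$ we use a different bound. If $c_1$ is small, such an interval has $L,R\in J$. If also $\sigma\phi(I)>0$, then
$$\sigma\phi(I)\le\{\psi(L)+\psi(R)\}\frac{H(I)-G(I)}{\Delta}\le\{\psi(L)+\psi(R)\}\frac{H(I)}{\Delta}.$$
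Define the linear map
$$Wf=\sigma\Big\{1_{[|I|>\Delta]}D\frac{f(I)}{G(I)}-zf(U)\Big\}+1_{[|I|\le\Delta]}\frac{f(L)+f(R)}{\Delta}.$$
The increments $\psi(I)$ and $\phi(I)$ differ only if $L=0$ or $R=1$, and then $G(I)\ge c$. We conclude that
$$0\le\mathbb P_nW\psi+C\lambda^5. \tag{5.2}$$

*Step 2: negative drift.* Let $k=\lambda\rho'/(1+\sigma\lambda\rho')$. On $[0,1]$ we have $|k|\le1$, $k'\le-\lambda/4$ and $zk\ge0$. If $\bar I$ is the midpoint of $I$, then $G(I)=|I|\{1+\sigma\lambda\rho'(\bar I)\}$. For a test function $f\ge0$ this gives
$$\begin{aligned}\sigma S_Gf-S_F((\sigma-k)f)&=D\,\frac{\{k(R)-k(\bar I)\}f(R)+\{k(\bar I)-k(L)\}f(L)}{|I|}-zk(U)f(U)\\&\le-\lambda f(R)/8.\end{aligned}$$
By (5.1), $Qf(R)\ge c\int f$ and $Q|Wf-\sigma S_Gf|\le C\Delta\int f$. Using (3.3) and taking $c_1$ small, we obtain
$$QWf\le-c\lambda\int f\qquad(f\ge0). \tag{5.3}$$

*Step 3: fluctuations.* For a Borel set $B\subset J$, let
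$$\bar W_B=\frac{2\{1_B(L)+1_B(R)\}}{\max(|I|,\Delta)}+1_B(U).$$
Then $|W1_{B'}|\le\bar W_B\le5/\Delta$ for all $B'\subset B$. By (5.1), $Q\bar W_B\le C|B|$ and $Q\bar W_B^2\le Cl|B|$. Bernstein's inequality bounds the upper deviation of either $\mathbb P_nW1_B$ or $\mathbb P_n\bar W_B$ from its mean by $C\{(l|B|y/n)^{1/2}+y/(n\Delta)\}$, except with probability $e^{-y}$. Combining this with (5.3) and the arithmetic-geometric mean inequality, we have, except with probability $2e^{-y}$,
$$\mathbb P_nW1_B\le-c\lambda|B|+\frac{Cly}{n\lambda},\qquad\mathbb P_n\bar W_B\le C|B|+\frac{Cly}{n\lambda}.$$

Partition $J$ into $\lceil\lambda^{-5}\rceil$ equal cells. At most $e^{Cjl}$ sets are unions of $j$ or fewer runs of consecutive cells. Apply the last display to these sets with $y=x+C'jl$, where $C'$ is large, and sum over $j\ge1$. The total exceptional probability is at most $e^{-x}$.

Any union $B$ of $j$ intervals consists of at most $j$ runs and a remainder covered by $2j$ cells. Outside the exceptional event, all such $B$ therefore satisfy
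$$\mathbb P_nW1_B\le-c\lambda|B|+Cj\Big(\lambda^5+\frac{l^2}{n\lambda}\Big)+\frac{Clx}{n\lambda}. \tag{5.4}$$

*Step 4: integration over levels.* The function $H(t)-G(t)+2t$ is nondecreasing. Hence so is $\sigma\log\psi(t)+2t/\Delta$, and by the product rule so is $\sigma\psi(t)+(2/\Delta)\int_\alpha^t\psi$. The total variation of $\psi$ on $J$ is thus at most $1+(4/\Delta)\int\psi$.

Let $j(y)$ be the number of components of $\{\psi>y\}$. The coarea formula gives $\int_0^1j(y)\,dy\le2+(4/\Delta)\int\psi$. Integrate (5.4) over these level sets and use (5.2) to get
$$c\lambda\int\psi\le C\Big(\lambda^5+\frac{l^2}{n\lambda}\Big)\Big(1+\frac1\Delta\int\psi\Big)+\frac{Clx}{n\lambda}.$$
The coefficient of $\int\psi$ on the right is at most $C\lambda\{l\lambda^3+l^3/(n\lambda^3)\}$. For small $c_1$ and large $C_1$, that term can be absorbed on the left. Since $x\ge l$, we find
$$\int\psi\le C\{\lambda^4+xl/(n\lambda^2)\}.$$
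Finally, $\psi=1$ wherever $\sigma(H-F)\ge2\lambda$. Combining the two signs proves (3.4). ∎

We now return to the scale $F_0(t)=t$. For small $\epsilon$ put
$$\ell=\log(1/\epsilon),\qquad d=\epsilon\ell^{3/4}.$$
Call $I$ *long* if $|I|>d$ and *short* otherwise. Under S there are no short intervals once $\epsilon$ is small. Define
$$A_\epsilon=a(t_0)-\frac{zq(t_0)}{1-t_0},\quad V_\epsilon=A_\epsilon-zq(t_0)\quad\text{under S};\qquad A_\epsilon=V_\epsilon=2w_0\ell\quad\text{under N}.$$
The function $m$ is the intensity of all observation times, so $q\le m$ almost everywhere. Also, (3.1) gives $a(t)-q(t)/(1-t)\ge m(t)/t$. Under S, continuity therefore yields
$$A>0,\qquad0\le\omega\le t_0. \tag{5.5}$$
In every case $\theta=A_\epsilon/V_\epsilon$ is a finite positive number that does not depend on $\epsilon$.

**Lemma 5.1.** *For every test function $f$,*
$$P\Big[1_{[|I|>d]}D\,\frac{f(L)+f(R)}{|I|^2}\Big]=\int fA^\circ, \tag{5.6}$$
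*where $A^\circ(t)=(1+o(1))A_\epsilon$ as $\epsilon\to0$, uniformly for $|t-t_0|\le\sqrt\epsilon$. Put*
$$S^\circ f=1_{[|I|>d]}Df(I)/|I|-zf(U).$$
*Uniformly over $f$ with $|f|\le C\epsilon$ that vanish outside a subinterval of $[t_0-\sqrt\epsilon,t_0+\sqrt\epsilon]$ of length $C\epsilon$,*
$$PS^\circ f=o(A_\epsilon\epsilon^3),\qquad P(S^\circ f)^2=V_\epsilon\int f^2+o(A_\epsilon\epsilon^3). \tag{5.7}$$

**Proof.** Equation (5.6) holds with
$$A^\circ(t)=\frac{p(t)}t+\frac{(1-z)q(t)}{1-t}+\int_{|s-t|>d}\frac{w(s,t)+w(t,s)}{|s-t|}\,ds.$$
Under S, the assertion about $A^\circ$ follows from continuity. Under N, split the integral at a small fixed distance from $t$ and use $\log(1/d)\sim\ell$.

By (2.1), $PS^\circ f=0$ under S. Under N, (2.1) and (5.1) give $|PS^\circ f|\le C\epsilon^2d=o(\epsilon^3\ell)$.

A long interval has at most one endpoint in the support of $f$. So the first term of $S^\circ f$ has second moment $\int f^2A^\circ$, which settles the case $z=0$. Let $z=1$. Under N, $Pf(U)^2=O(\epsilon^3)$ is negligible. Under S, $f(U)$ is the conditional mean of the first term given the observation times. Subtracting it lowers the second moment by $\int f^2q$. ∎

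The next lemma is Bahadur's change of measure argument.

**Lemma 5.2.** *Let $dQ_n/dP=1+u_n\in[1/M,M]$, with $nPu_n^2\to\infty$ and $P|u_n|^3=o(Pu_n^2)$. If $Q_n^n(E_n)\to1$, then $\log P^n(E_n)\ge-(1/2+o(1))\,nPu_n^2$.*

**Proof.** Under $Q_n$, $\log(1+u_n)$ has mean $Pu_n^2/2+O(P|u_n|^3)$ and variance $O(Pu_n^2)$. Fix $r>0$. By Chebyshev's inequality, the event $\log(dQ_n^n/dP^n)\le(1/2+r)nPu_n^2$ has $Q_n^n$-probability tending to one. Integrate $dP^n/dQ_n^n$ over its intersection with $E_n$. ∎

**Proof of Theorem 3.1.** Take $z=0$ and fix $0<r<1/2$. Let $b$ be the triangular function with height $(1+r)\epsilon$ at $t_0$ whose base has endpoints
$$t_0-\sigma r\epsilon\qquad\text{and}\qquad t_0+\sigma\frac{1+r}{1-r}\epsilon.$$
Then $F=F_0+\sigma b$ has slopes $1$, $r$ and $2+1/r$, so $F\in\mathcal F_{2+1/r}$. Also $\int b^2=\gamma_r\epsilon^3/3$, where $\gamma_r\to1$ as $r\to0$.

We have $dP_F/dP=1+u$ with $u=\sigma b(I)/|I|$. On long intervals, $|u|\le C\epsilon/d\to0$. Under N, the contribution of short intervals to $Pu^2$ and $P|u|^3$ is at most
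$$C\epsilon\int_0^dy\min(1,\epsilon^2/y^2)\,dy=O(\epsilon^3\log\ell).$$
Lemma 5.1 now gives $Pu^2\sim2\gamma_r\kappa(\epsilon)$ and $P|u|^3=o(Pu^2)$.

For (i), take $\epsilon=\epsilon_n$. By $\epsilon_n$-consistency, the event $\sigma(\tilde F_n-t_0)\ge\epsilon_n$ has $P_F^n$-probability tending to one. Apply Lemma 5.2 and let $r\to0$.

For (ii), keep $\epsilon$ fixed. The same change of measure, with the law of large numbers, gives
$$\liminf_nn^{-1}\log P^n\{\sigma(\tilde F_n-t_0)\ge\epsilon\}\ge-P_F\log(1+u).$$
The right side is $-(\gamma_r+o(1))\kappa(\epsilon)$ as $\epsilon\to0$. Now let $r\to0$. ∎

**Lemma 5.3.** *Let $H$ be $\hat F_n$ or $\hat\Lambda_n$, and let $\epsilon=\epsilon_n$ satisfy (3.2). For $\sigma\in\{-1,1\}$,*
$$\limsup_{n\to\infty}\frac{\log P^n\{\sigma(H(t_0)-t_0)\ge\epsilon\}}{nA_\epsilon\epsilon^3}\le-\frac\theta6.$$

**Proof.** We show that, outside a negligible event, a deviation forces one of $\exp(C\ell^3)$ fixed sample means to be nonnegative.

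First let $\sigma=1$. Write $g(t)=H(t)-t$, fix $0<\eta<1/100$, and put $h=\eta\epsilon$. Constants $C$ may depend on $\eta$. We use the grid $t_0+h\mathbb Z$ and its cells $[t,t+h)$.

*Step 1: an envelope for $g$.* Let $x=Cn\epsilon^3\ell$, with $C$ so large that $x\ge\theta nA_\epsilon\epsilon^3$. Apply Lemma 3.1 with $Q=P$, $F=F_0$, and each of $\lambda=h$, $\epsilon\ell^{2/3}$ and $\epsilon^{1/2}$. Except with probability $6e^{-x}$, the following subsets of $J$ satisfy
$$|\{g\ge2h\}|\le C\epsilon\ell^2,\qquad|\{g\ge2\epsilon\ell^{2/3}\}|\le C\epsilon\ell^{2/3},\qquad|\{g\ge2\epsilon^{1/2}\}|\le C\epsilon^2\ell^2.$$
Assume these bounds, and assume $g(t_0)\ge\epsilon$.

By monotonicity, $g(t)\ge g(s)-(t-s)$ for $s\le t$ in $J$. If $g>4h$ somewhere in a cell, then $g\ge2h$ on the part of the next cell in $J$. Let $B$ be the union of the cells containing a point of $J$ where $g>4h$. By the first bound, $B$ consists of at most $C\ell^2$ cells.

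Put $\beta_1=(t_0+\beta)/2$ and $\beta_2=\beta-\epsilon^{3/2}$. The other two bounds give $g\le C\epsilon\ell^{2/3}$ on $[\alpha,\beta_1]$ and $g\le3\epsilon^{1/2}$ on $[\alpha,\beta_2]$. Define
$$e(s)=C\epsilon\ell^{2/3}\,1_{B\cap[\alpha,\beta_1]}(s)+3\epsilon^{1/2}\,1_{B\cap(\beta_1,\beta_2]}(s)+1_{(\beta_2,\beta]}(s).$$
Then $g(s)\le4h+e(s)$ at every endpoint $s\notin(\beta_2,\beta]$ of an interval with $D=1$.

*Step 2: the test function.* Start at $t_0$. As long as there is a grid point with $g\ge\epsilon$ within distance $2d$ to the left, move to it. All these points lie in $B$, so there are at most $C\ell^2$ moves. We reach a grid point $\tau$ such that
$$0\le t_0-\tau\le Cd\ell^2,\qquad g(\tau)\ge\epsilon,\qquad g<\epsilon\text{ at all grid points of }[\tau-2d,\tau). \tag{5.8}$$
Let $\chi_\tau$ be $0$ below $\tau+\epsilon-h$, be $1$ above $\tau+\epsilon$, and be linear in between. Put
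$$b_\tau(t)=\min\{\epsilon,(\tau+\epsilon-t)_+\},\qquad\phi=b_\tau\,\chi_\tau(H).$$
By (5.8), $\chi_\tau(H(t))$ is $0$ for $t\le\tau-h$ and $1$ for $t\ge\tau$. Hence $\phi$ vanishes outside $N_\tau=(\tau-h,\tau+\epsilon)$.

Since $b_\tau$ is nonincreasing, every interval satisfies $\phi(I)\le\epsilon H(I)/h=H(I)/\eta$. Thus $H-s\phi$ is admissible for $s\le\eta$, and (2.2) gives $\mathbb P_nS_H\phi\ge0$.

*Step 3: short intervals.* If $\phi(I)>0$, then $R\in N_\tau$ and $H(R)>\tau+\epsilon-h$. Suppose also that $3\epsilon\le|I|\le d$. Applying (5.8) at the first grid point not smaller than $L$ gives $H(L)<L+h+\epsilon$. Therefore
$$H(I)>\tau-L-2h>|I|-\epsilon-2h\ge|I|/2.$$
Together with $\phi(I)\le H(I)/\eta$, this shows that every short interval satisfies
$$\frac{\phi(I)}{H(I)}\le\xi:=\eta^{-1}\min(1,3\epsilon/|I|)\,1_{[R\in N_\tau,\ |I|\le d]}.$$
Under S, $\xi=0$. Under N, (5.1) gives $P\xi\le C\epsilon^2d$. In both cases $P\xi=o(A_\epsilon\epsilon^3)$.

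*Step 4: long intervals.* Consider a long interval with $D=1$ and an endpoint $t$ where $\phi(t)>0$. At its other endpoint $s$ we have $\phi(s)=0$. Since $H(t)>\tau+\epsilon-h$, we have $g(t)\ge b_\tau(t)-h$.

Suppose that $s\notin(\beta_2,\beta]$. Then
$$g(t)-g(s)\ge v:=b_\tau(t)-5h-e(s).$$
Moreover $\epsilon+e(s)=o(|I|)$ uniformly, because $\epsilon\ell^{2/3}=o(d)$, and $|I|\ge c$ when $s>\beta_1$. So $|v|\le\eta|I|$ for large $n$.

If $t=R$, then $H(I)\ge|I|+v$. If $t=L$, then $H(I)\le|I|-v$. With the corresponding choice of sign,
$$\frac{\phi(I)}{H(I)}\le\frac{\phi(I)}{|I|}-\frac{\phi(t)\,v}{|I|(|I|\pm v)}.$$
It follows that
$$\frac{\phi(I)}{H(I)}\le\frac{\phi(I)}{|I|}-\frac{\phi(t)\,\mu(t,s)}{|I|^2},\qquad\mu(t,s):=(1-\eta)b_\tau(t)-10h-2e(s). \tag{5.9}$$
If $s\in(\beta_2,\beta]$, then $t=L$ and $e(s)=1$. The left side of (5.9) is then negative and the right side positive, so (5.9) still holds.

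Define the linear map
$$\Gamma f=1_{[|I|>d]}D\,\frac{f(L)\mu(L,R)+f(R)\mu(R,L)}{|I|^2}.$$
Steps 2 to 4 give
$$\mathbb P_n\{(S^\circ-\Gamma)\phi+\xi\}\ge0. \tag{5.10}$$

*Step 5: reduction to a finite family.* Write $\phi=\int_0^1b_\tau1_{[\chi_\tau(H)>y]}\,dy$. By linearity, (5.10) holds with one of the integrands in place of $\phi$. That integrand is $b_\tau$ times the indicator of a half-line whose endpoint lies in $[\tau-h,\tau]$.

Divide $[\tau-h,\tau]$ into $\lceil\epsilon^{-2}\rceil$ equal closed intervals. Let $\pi$ be one containing the endpoint, and let $f=b_\tau1_{[\max\pi,\infty)}$. The integrand differs from $f$ by at most $\epsilon1_\pi$. On the intervals involved, $|\mu|\le C|I|$. Replacing the integrand by $f$ therefore costs at most
$$\zeta=C\epsilon\Big\{1_{[|I|>d]}\frac{1_\pi(L)+1_\pi(R)}{|I|}+1_\pi(U)\Big\},$$
and $P\zeta\le C\epsilon^4$. Thus
$$\mathbb P_nX\ge0,\qquad X=S^\circ f-\Gamma f+\xi+\zeta.$$
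The function $X$ is determined by the triple $(B,\tau,\pi)$, which has at most $\exp(C\ell^3)$ possible values.

*Step 6: the exponent.* Fix one such triple. All estimates below are uniform in it. We have
$$fb_\tau=f^2,\qquad\epsilon^3/3\le\int f^2\le(1/3+\eta)\epsilon^3,\qquad\int f\le\epsilon^2.$$
The contribution of $e$ to $P\Gamma f$ is at most
$$C\epsilon^2\sup_{|t-\tau|\le\epsilon}\int_{|s-t|>d}\frac{e(s)\{w(s,t)+w(t,s)\}}{|s-t|}\,ds$$
in absolute value. Now $\int e\le C\epsilon^{3/2}\ell^2=o(\epsilon)$, so the integral is $o(\epsilon)$ under S. Under N, the part with $s>\beta_1$ is again $o(\epsilon)$, and the rest is at most
$$C\epsilon\ell^{2/3}\log(1+|B|/d)=o(\epsilon\ell).$$
The contribution of $e$ is thus $o(A_\epsilon\epsilon^3)$, and (5.6) gives
$$P\Gamma f\ge(1/3-11\eta-o(1))A_\epsilon\epsilon^3.$$

Next, $\mu(t,s)=o(|I|)$ on the intervals that contribute to $\Gamma f$, unless $s\in(\beta_2,\beta]$. The exceptional intervals contribute $O(\epsilon^{9/2})$ to $P(\Gamma f)^2$. By (5.6), $P(\Gamma f)^2=o(A_\epsilon\epsilon^3)$.

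Finally, $|S^\circ f|+|\Gamma f|\le C\epsilon/d\to0$, while $\xi+\zeta$ is nonnegative and bounded, with mean $o(A_\epsilon\epsilon^3)$. A Taylor expansion, (5.7) and the identity $\theta^2V_\epsilon=\theta A_\epsilon$ now yield, for large $n$,
$$\begin{aligned}Pe^{\theta X}&\le1-\theta A_\epsilon\epsilon^3\big\{(1/3-11\eta)-\tfrac12(1/3+\eta)-o(1)\big\}\\&\le1-\theta A_\epsilon\epsilon^3(1/6-12\eta).\end{aligned}$$
By Markov's inequality and a union bound,
$$P^n\{g(t_0)\ge\epsilon\}\le6e^{-x}+\exp\{C\ell^3-\theta nA_\epsilon\epsilon^3(1/6-12\eta)\}.$$
Condition (3.2) gives $\ell^3=o(n\epsilon^3)$. Letting $\eta\to0$ proves the assertion for $\sigma=1$.

For $\sigma=-1$, replace $H(t)$ by $1-H(1-t)$, the point $t_0$ by $1-t_0$, and $(L,R,U)$ by $(1-R,1-L,1-U)$. Keep $D$, $A_\epsilon$ and $V_\epsilon$ unchanged. The criterion keeps its form, except that the term in $U$ changes sign. The conclusions of Lemmas 3.1 and 5.1 and the upper bounds in (5.1) are invariant under this reflection. The term in $U$ entered the argument only through (5.7) and through its absolute value. Steps 1 to 6 therefore apply as written. ∎

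**Proof of Theorem 3.2.** The estimator is $\epsilon_n$-consistent by (3.5), so Theorem 3.1(i) gives the lower bound. For $z=0$ we have $\theta=1$ and $A_\epsilon\epsilon^3/6=\kappa(\epsilon)$, so Lemma 5.3 gives the upper bound.

Suppose that the assertion for fixed $\epsilon$ fails. Then there are $\epsilon^{(j)}\downarrow0$ and arbitrarily rapidly increasing $n_j$ along which the ratio stays away from $-1$. Put $\epsilon_n=\epsilon^{(j)}$ for $n_j\le n<n_{j+1}$. If $n_j$ grows fast enough, this sequence satisfies (3.2), which contradicts the first assertion. ∎

**Proof of Theorem 4.1.** Take $z=1$. Under N we have $\theta=1$, and the preceding proof applies.

Assume S. Then $\theta=1/(1-\omega)$ and $a(t_0)=A\{1+\omega/(1-t_0)\}$. Hence
$$\frac{\theta A}{a(t_0)}=\Big\{1+\frac{\omega(t_0-\omega)}{1-t_0}\Big\}^{-1}=\mathrm{eff},$$
and Lemma 5.3 gives the upper bound.

For the lower bound we use a law outside the interval censoring model. Take $b$ and $F=F_0+\sigma b$ from the proof of Theorem 3.1, and define
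$$dQ/dP=1+u,\qquad u=\sigma\theta S_{F_0}b.$$
By (2.1), $Pu=0$. By separation, $|u|\le C\epsilon$. So $Q$ is a probability law for small $\epsilon$. By (5.7),
$$Pu^2\sim\theta A\gamma_r\epsilon^3/3=2\gamma_r\,\mathrm{eff}\,\kappa(\epsilon).$$

We verify (3.3). For a test function $\phi$, (5.6) and the boundedness of $w$ give
$$\mathcal B:=P\Big[D\,\frac{b(I)\phi(I)}{|I|^2}\Big]=\int b\phi A^\circ+O(\epsilon^2)\int|\phi|.$$
The remainder comes from the cross terms $b(L)\phi(R)$ and $b(R)\phi(L)$. Conditioning on the observation times gives
$$P[(S_{F_0}b)(S_{F_0}\phi)]=\mathcal B-\int b\phi q.$$
We also have the expansion
$$S_F\phi=S_{F_0}\phi-\sigma Db(I)\phi(I)/|I|^2+O(\epsilon^2|\phi(I)|).$$
Multiplying it by $1+u$ and integrating, we obtain
$$QS_F\phi=\sigma\int\{\theta(A^\circ-q)-A^\circ\}\,b\phi+O(\epsilon^2)\int|\phi|.$$
The function in braces is continuous at $t_0$ and vanishes there. Thus $|QS_F\phi|\le o(\epsilon)\int|\phi|$, uniformly in $\phi$.

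By (3.5), the event $\sigma(\hat\Lambda_n(t_0)-t_0)\ge\epsilon_n$ has $Q^n$-probability tending to one. Lemma 5.2, followed by $r\to0$, gives the matching lower bound.

By (5.5), $0\le\omega(t_0-\omega)\le t_0^2/4$, which proves the inclusion in (4.1).

To attain every value, consider two schemes in which $T_1$ is uniform on $J$. In the first, $K=1$, so that $\omega=t_0$. For the second, let $r_0=\min(t_0-\alpha,\beta-t_0)/3$. Whenever $|T_1-t_0|<r_0$, add a second observation time, uniform on $[\beta-r_0,\beta]$. Then $q$ vanishes near $t_0$, so that $\omega=0$.

Every mixture of the two schemes satisfies C2 and S. Both $q(t_0)$ and $A>0$ are affine in the mixing weight. Hence $\omega$ takes every value in $[0,t_0]$, and eff takes every value in the interval (4.1). ∎
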